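\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate,parskip,hyperref}

\DeclareMathOperator{\Betti}{Betti}
\newcommand{\R}{\mathbb R}
\newcommand{\Sup}{\mathcal S_{\ge 0}}
\newcommand{\Aquad}[1]{\mathcal A_{\mathrm{quad},#1}}
\newcommand{\locus}[2]{\mathcal Z_{#1,#2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
Gharesifard showed that if the activation of a neural network satisfies a Riccati-type equation, then the Betti numbers of its superlevel sets are bounded independently of the weights. We determine all continuous activations with this property: they are exactly those definable in an o-minimal structure. Definability already follows from such bounds for networks with one hidden layer. For smooth activations, we bound the total Betti number at any depth by the number of components attainable with two hidden layers and proportionally many neurons. For the logistic, hyperbolic tangent and softplus functions, we identify the optimal bound with the optimal fewnomial bound, up to a constant factor in the number of neurons. The characterization extends to Lie bracket rank-drop loci.
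\end{abstract}

\title[Activations with superlevel sets of bounded topology]{On the Activations Whose Networks Have Superlevel Sets of Bounded Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

A classifier with score $F:\R^d\to\R$ accepts the inputs that lie in the superlevel set
\[
\Sup(F):=\{x\in V:\ F(x)\ge0\},
\]
where $V\subset\R^d$ is the input domain. When $F$ is a neural network, training changes the weights and leaves the architecture alone. It is therefore natural to ask whether the architecture by itself limits the number of components and holes of this set.

Bianchini and Scarselli~\cite{BS} proposed the total Betti number as a measure of this complexity. They bounded it for particular activations using Khovanskii's theory of Pfaffian functions~\cite{Kh}, which Karpinski and Macintyre had earlier applied to the VC dimension~\cite{KM97}. Gharesifard~\cite{Gh} proved a weight-independent bound for all nondecreasing activations with a derivative that solves a Riccati equation. Lezeau and Lotz~\cite{LL} bound the degree of the Gauss map of the decision boundary, polynomially in the width for one sigmoid layer with rational weights of bounded height. On the qualitative side, definability of the activation in an o-minimal structure has been used to prove finiteness results since Macintyre and Sontag~\cite{MS}; see~\cite{Kr} for a recent general treatment. All of these results give sufficient conditions.

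Our main result replaces the Riccati hypothesis by a condition that is necessary and sufficient. A continuous activation admits weight-independent Betti bounds for all architectures \emph{if and only if} it is definable in an o-minimal structure. Sufficiency is standard. Necessity is, to our knowledge, new, and we prove it from a much weaker assumption: bounded Betti numbers for one hidden layer, or boundedly many components for at most two. Thus a uniform bound for shallow networks forces one at every depth. The closest earlier result is the theorem of the complement of Wilkie~\cite{Wi} and Karpinski--Macintyre~\cite{KM99}, which we use. It requires smoothness and control of arbitrary polynomial systems in the activation, whereas our hypothesis concerns a single inequality, linear in a merely continuous function.

We then ask how large the optimal bound is. For a smooth definable nonpolynomial activation, the total Betti number attainable with $N$ neurons at any depth is at most the number of components attainable with two hidden layers and $O(N)$ neurons. For the logistic, hyperbolic tangent and softplus functions, the optimal bound lies between the optimal fewnomial bounds for $N/8$ and $60N$ monomials, up to an additive constant, and one hidden layer suffices for the lower estimate. We do not lower the order of the exponent in the explicit bound $2^{O(N^2)}$. What we show is that doing so for these activations is equivalent to doing so in Khovanskii's fewnomial theorem.

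The paper~\cite{Gh} also treats the loci where the Lie brackets of network-parameterized vector fields drop rank. We prove the same characterization for these loci. For analytic activations we obtain bounds that are independent of the bracket length, whereas the bound in~\cite{Gh} grows exponentially with it.

Technically, the proofs rest on the fact that $\lambda\sigma'(t)$ is a limit of networks with two neurons. A system $f=0$ involving $\sigma'$ can therefore be folded into the single shallow score $2\lambda\cdot f-|\lambda|^2-\eta$, a version of the classical Cayley trick, and linking numbers recover the components of $\{f=0\}$ from its superlevel set. This makes $\sigma'$ definable, and Speissegger's Pfaffian closure~\cite{Sp} then takes us from $\sigma'$ to $\sigma$.

\section{Neural Network Superlevel Sets: A Classification Problem}

Fix a continuous activation $\sigma:\R\to\R$, applied to vectors componentwise. An \emph{architecture} is a tuple $(d,n_1,\dots,n_L)$ of positive integers. It has $L$ hidden layers and $N=n_1+\dots+n_L$ neurons. A network with this architecture is a function $F:\R^d\to\R$ given by
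\begin{equation}\label{eq:net}
h^{(0)}=x,\qquad h^{(\ell)}=\sigma\big(W^{(\ell)}h^{(\ell-1)}+b^{(\ell)}\big)\in\R^{n_\ell},\qquad F(x)=c_0+c^\top h^{(L)}.
\end{equation}
We call all the coefficients in~\eqref{eq:net} weights. For $S\subset\R^d$, we write $b_i(S)$ for the dimension of the singular homology group $H_i(S;\mathbb Z_2)$, and $\Betti(S)=\sum_{i=0}^db_i(S)$. These numbers may be infinite. A quantity is \emph{uniformly bounded} for an architecture if its supremum over all weights is finite.

The class $\Aquad r$ of~\cite{Gh} consists of the nondecreasing $\sigma\in C^{r+1}(\R)$ for which $\zeta=\sigma^{(r)}$ satisfies $\zeta'=a_0+a_1\zeta+a_2\zeta^2$ with $a_2\ne0$. A nonconstant solution exists on all of $\R$ only if it runs between two real roots of the quadratic, and then
\begin{equation}\label{eq:zeta}
\zeta(t)=\alpha+\frac{\beta}{1+e^{-u}},\qquad u=\kappa t+\gamma,\qquad \beta\kappa\ne0 .
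\end{equation}
The logistic function and $\tanh$ have $r=0$, and softplus has $r=1$.

\begin{definition}
An \emph{o-minimal structure} is a family of subsets of the spaces $\R^n$, called definable, which contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\R$ are finite unions of points and intervals. A function is \emph{tame} if its graph is definable in some o-minimal structure.
\end{definition}

All members of $\Aquad r$ are tame, and so are ReLU, GELU and SiLU~\cite{Wi,Sp}.

{\bf Problem Statement:} For which activations is $\Betti(\Sup(F))$ uniformly bounded for every architecture, and how does the best bound depend on the architecture?

\section{Main Results}

We begin with $d=1$, where uniform bounds already force the activation to be piecewise smooth.

\begin{proposition}\label{prop:reg}
Let $\sigma$ be continuous. Suppose that for each architecture with $d=L=1$, the number $b_0(\Sup(F))$ is uniformly bounded on some nonempty open set $V\subset\R$. Then there are finite sets $E_1\subset E_2\subset\cdots$ such that $\sigma$ is $C^j$ on $\R\setminus E_j$ and
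\begin{equation}\label{eq:growth}
\sigma^{(i)}(t)=O\big(|t-e|^{-i}\big)\quad\text{as }t\to e,\qquad e\in E_j,\quad 0\le i\le j .
\end{equation}
\end{proposition}

Allowing all input dimensions gives a complete answer to the first question.

\begin{theorem}\label{thm:main}
For a continuous activation $\sigma$, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item $\sigma$ is tame.
\item For every architecture and every semialgebraic $V\subset\R^d$, the sets $\Sup(F)$ fall into finitely many homeomorphism types as the weights vary, and $\Betti(\Sup(F))$ is uniformly bounded.
\item For every architecture with $L=1$, the number $\Betti(\Sup(F))$ is uniformly bounded on some nonempty open set $V\subset\R^d$.
\item For every architecture with $L\le2$, the number $b_0(\Sup(F))$ is uniformly bounded on some nonempty open set $V\subset\R^d$.
\end{enumerate}
\end{theorem}

No monotonicity, smoothness or differential equation is assumed. If $\sigma$ is not tame, then a single architecture with one hidden layer produces arbitrarily large Betti numbers on every nonempty open domain.

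At this level of generality there can be no formula for the bound in (b).

\begin{proposition}\label{prop:fast}
For every $\omega:\mathbb N\to\mathbb N$ there is a bounded, nondecreasing, continuous, tame $\sigma$ such that, for infinitely many $N$, some network with $d=L=1$ and $N$ neurons has $b_0(\Sup(F))\ge\omega(N)$ on $V=\R$.
\end{proposition}

The passage from shallow to deep networks can nevertheless be made quantitative. Take $V=\R^d$ and consider all networks with at most $N$ neurons, in all input dimensions. Define
\begin{itemize}
\item $\mathfrak B_\sigma(N)$, the supremum of $\Betti(\Sup(F))$ over all depths;
\item $\mathfrak B^1_\sigma(N)$, the same supremum with $L=1$;
\item $\mathfrak C^2_\sigma(N)$, the supremum of $b_0(\Sup(F))$ with $L\le2$.
\end{itemize}
Let $\mathfrak X(t)$ be the largest number of nondegenerate solutions $x\in\R^m$ of a system
\begin{equation}\label{eq:few}
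\sum_{j=1}^tC_{ij}\,e^{w_j\cdot x}=0,\qquad i=1,\dots,m,
\end{equation}
over all $m$ and all real data, with $\mathfrak X(0)=0$. This is the optimal bound in the fewnomial theorem for $t$ monomials with real exponents. Khovanskii proved that $\mathfrak X(t)\le2^{O(t^2)}$~\cite{Kh}.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}[\rm(i)]
\item There is an absolute constant $C$ such that every tame, $C^\infty$, nonpolynomial $\sigma$ satisfies
\[
\mathfrak C^2_\sigma(N)\le\mathfrak B_\sigma(N)\le\mathfrak C^2_\sigma(CN).
\]
\item If $\sigma\in\Aquad0\cup\Aquad1$ is not affine, then
\[
\mathfrak X(\lfloor N/8\rfloor)-1\le\mathfrak B^1_\sigma(N)\le\mathfrak B_\sigma(N)\le\mathfrak X(60N).
\]
In particular, $\mathfrak B_\sigma(N)\le\mathfrak B^1_\sigma(480N)+1$.
\end{enumerate}
\end{theorem}

The networks produced by the proof have $O(N)$ inputs. So the theorem says that depth can be exchanged for input dimension at linear cost. It is consistent with the advantages of depth in a fixed input dimension studied in~\cite{BS}.

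For comparison with~\cite{Gh}, the proof and a routine use of Khovanskii's theorem also give, for all $\sigma\in\Aquad r$,
\begin{equation}\label{eq:explicit}
\mathfrak B_\sigma(N)\le2^{R'(R'-1)/2}\,32^N(15N+1)^{R'},\qquad R'=(r+1)N .
\end{equation}
The bound of~\cite{Gh} has $(r+2)N$ in place of $R'$, and also depends on $d$ and $L$.

\subsection{Control Geometry}

Let $\sigma$ be $C^\infty$, and let $X_1,\dots,X_m$ be vector fields on $\R^d$ whose components are networks with a common architecture. Write $\Delta^k(z)$ for the span at $z$ of their iterated Lie brackets of length at most $k$, and set
\[
\locus k\rho=\{z\in\R^d:\ \dim\Delta^k(z)\le\rho\}.
\]
For $m=1$, the locus $\locus10$ is the set of equilibria of $X_1$.

\begin{theorem}\label{thm:control}
For a $C^\infty$ activation $\sigma$, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item $\sigma$ is tame.
\item For every architecture and all $m,k,\rho$, the number $\Betti(\locus k\rho)$ is uniformly bounded.
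\item For $m=1$ and every architecture with $L=1$, the number $b_0(\locus10)$ is uniformly bounded.
\end{enumerate}
If $\sigma$ is tame and real-analytic, there is $k_0$, depending only on $\sigma$, $m$ and the architecture, such that $\locus k\rho=\locus{k_0}\rho$ for all $k\ge k_0$, all $\rho$ and all weights. The bound in {\rm(b)} is then independent of $k$.
\end{theorem}

The last assertion applies to every $\sigma\in\Aquad r$. It covers in particular the set where the full Lie algebra fails to span. It is a Noetherianity statement of the kind studied by Tougeron~\cite{To}; see Gabrielov~\cite{Ga} for effective bounds on bracket length for polynomial vector fields.

\section{Proof of main results}

\subsection{Mathematical Preliminaries}

We use the following facts about an o-minimal structure~\cite{vdD}. Compositions and derivatives of definable functions are definable. Definable sets can be triangulated, so their Betti numbers are finite. The members of a definable family fall into finitely many homeomorphism types.

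We also need two ways of producing o-minimal structures. The first is due to Karpinski and Macintyre~\cite{KM99}, who extended the $C^\infty$ case proved by Wilkie~\cite{Wi}.

\begin{theorem}\label{thm:KM}
Let $\mathcal W$ be a family of subsets of the spaces $\R^n$ that contains the semialgebraic sets and is closed under intersections, products and linear bijections. Suppose that each $A\subset\R^n$ in $\mathcal W$ has the following properties.
\begin{enumerate}[\rm(W1)]
\item The number of connected components of $A\cap X$ is bounded as $X$ ranges over the affine subspaces of $\R^n$.
\item There is $n'\ge n$ such that, for every $j$, the set $A$ is the coordinate projection of the zero set of a $C^j$ function $\R^{n'}\to\R$ whose graph is in $\mathcal W$.
\end{enumerate}
Then $\mathcal W$ is contained in an o-minimal structure.
\end{theorem}

The second is a special case of Speissegger's theorem~\cite{Sp}.

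\begin{theorem}\label{thm:Sp}
Every o-minimal structure is contained in one that defines the antiderivatives of all its definable $C^1$ functions on open intervals.
\end{theorem}

Precomposing a network with an affine bijection does not change its architecture. This gives the following \emph{rescaling principle}: if a uniform bound on $b_0$ or $\Betti$ holds for an architecture on one nonempty open set, then every compact subset of $\R^d$ lies in an open set on which the same bound holds.

\begin{definition}
A function on an open set $\Omega\subset\R^m$ is a \emph{limit of width $n$} if, on each compact subset of $\Omega$, it is a uniform limit of networks with architecture $(m,n)$. \emph{Limits of widths $(n_1,n_2)$} are defined in the same way, with architecture $(m,n_1,n_2)$.
\end{definition}

Widths add under linear combinations. They are preserved by affine substitutions, by adding constants, and by locally uniform convergence. If $u_1,\dots,u_a$ are limits of total width $n_1$ and $\Psi:\R^a\to\R$ is a limit of width $n_2$, then $\Psi(u_1,\dots,u_a)$ is a limit of widths $(n_1,n_2)$.

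The next lemma is the usual finite-difference device of approximation theory; see~\cite{Pi}. We write $\delta_h\sigma(t)=\sigma(t+h)-\sigma(t)$.

\begin{lemma}\label{lem:limit}
\leavevmode
\begin{enumerate}[\rm(1)]
\item If $\sigma$ is $C^j$ on an open interval $I$, then $u_1\cdots u_j\,\sigma^{(j)}(t)$ is a limit of width $2^j$ on $I\times\R^j$.
\item Suppose that for each $j\le q$ there is an open interval on which $\sigma$ is $C^j$ and $\sigma^{(j)}\not\equiv0$. Then every polynomial of degree at most $q$ on $\R^m$ is a limit of width $2^q\binom{m+q}q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $(t,u)$ in a compact subset of $I\times\R^j$ and small $\varepsilon$,
\[
\varepsilon^{-j}\delta_{\varepsilon u_1}\cdots\delta_{\varepsilon u_j}\sigma(t)
=u_1\cdots u_j\int_{[0,1]^j}\sigma^{(j)}(t+\varepsilon\,\theta\cdot u)\,d\theta .
\]
The left side is a network of width $2^j$, which proves (1). Now fix $t$ with $\sigma^{(j)}(t)\ne0$ and let all the $u_i$ equal one linear form. This shows that $j$th powers of linear forms are limits of width $2^j$. These powers span the homogeneous polynomials of degree $j$, and (2) follows.
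\end{proof}

An \emph{island} of a continuous map $f:\Omega\to\R^n$ is a nonempty, compact, relatively open subset of $f^{-1}(0)$. The following lemma turns islands into homology classes of one superlevel set. It requires control of $F$ only on a compact set, which is all that Lemma~\ref{lem:limit} provides.

\begin{lemma}\label{lem:link}
Let $\Omega\subset\R^m$ be open and convex, and let $f:\Omega\to\R^n$ be continuous with $M\ge1$ pairwise disjoint islands. There are $\eta>0$, a compact set $Q\subset\Omega$ and a closed ball $D\subset\R^n$ such that the functions
\[
G_1(v,\lambda)=2\lambda\cdot f(v)-|\lambda|^2-\eta,\qquad G_2(v)=\eta-|f(v)|^2
\]
have the following properties.
\begin{enumerate}[\rm(1)]
\item If $F:\R^{m+n}\to\R$ satisfies $|F-G_1|<\eta$ on $Q\times D$, then $b_{m-1}(\Sup(F))\ge M-1$ on every $V\supset Q\times D$.
\item If $F:\R^m\to\R$ satisfies $|F-G_2|<\eta$ on $Q$, then $b_0(\Sup(F))\ge M$ on every $V\supset Q$.
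\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_M$ be the islands, and choose $v_j\in Z_j$. Let $Q_j$ be the union of the closed cubes of a fine grid that meet $Z_j$. If the grid is fine enough, the $Q_j$ are disjoint compact subsets of $\Omega$, the interior of $Q_j$ contains $Z_j$, and $f$ has no zero on $\partial Q_j$. Choose $\eta>0$ with $|f|^2\ge2\eta$ on all $\partial Q_j$. Let $Q$ be the convex hull of $\bigcup_jQ_j$, and let $D$ be the ball about the origin of radius $1+2\max_Q|f|$.

In (2), we have $F(v_j)>0$ and $F<0$ on $\partial Q_j$. Hence the $v_j$ lie in different components.

For (1), let $\Gamma_j$ be the image of the mod $2$ cycle $\partial Q_j$ under $v\mapsto(v,f(v))$. On $\Gamma_j$ we have $G_1=|f|^2-\eta\ge\eta$, so $\Gamma_j$ is an $(m-1)$-cycle in $\Sup(F)$. For $l<M$, let $\Sigma_l$ be the $n$-sphere that bounds the cylinder $[v_M,v_l]\times D$. At each point of $\Sigma_l$, either $f(v)=0$ or $|\lambda|>2|f(v)|$. Thus $G_1\le-\eta$ there, and $\Sigma_l$ misses $\Sup(F)$. The mod $2$ linking number with $\Sigma_l$ in $\R^{m+n}$ is therefore a linear functional on the reduced homology $\widetilde H_{m-1}(\Sup(F);\mathbb Z_2)$.

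The homotopy $(v,\theta f(v))$, $0\le\theta\le1$, moves $\Gamma_j$ to the boundary of $Q_j\times\{0\}$ without meeting $\Sigma_l$. The sphere $\Sigma_l$ meets $\R^m\times\{0\}$ transversally, and exactly at $(v_l,0)$ and $(v_M,0)$. So for $j,l<M$, the linking number of $\Gamma_j$ and $\Sigma_l$ is $1$ if $j=l$ and $0$ otherwise. The classes of $\Gamma_1,\dots,\Gamma_{M-1}$ are thus linearly independent.
\end{proof}

\subsection{Main proofs}

The first proof uses the classical principle that finite differences of constant sign force smoothness~\cite{BW}.

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
Fix $j$ and put $q=j+2$. For $\varepsilon>0$, the function $\delta_\varepsilon^q\sigma$ is a network with architecture $(1,q+1)$. By the rescaling principle, the set $S_\varepsilon=\{t\in\R:\delta_\varepsilon^q\sigma(t)\ge0\}$ has at most $K$ components, with $K$ independent of $\varepsilon$. So it has at most $2K$ boundary points. Choose a sequence $\varepsilon\to0$ along which these points converge in $[-\infty,\infty]$, and let $E_j$ be the set of finite limits.

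Pick a point $t_I$ in each component $I$ of $\R\setminus E_j$. After passing to a subsequence, whether $t_I\in S_\varepsilon$ does not depend on $\varepsilon$. Every compact subinterval of $I$ containing $t_I$ eventually misses $\partial S_\varepsilon$. Since $\varepsilon^{-q}\delta_\varepsilon^q\sigma\to\sigma^{(q)}$ as distributions, one of $\pm\sigma^{(q)}$ is a positive distribution on $I$, and hence a Radon measure. It follows that $\sigma\in C^{q-2}(I)=C^j(I)$.

To prove~\eqref{eq:growth}, let $e\in E_j$ and put $\phi_h(s)=\sigma(e+hs)$ for $0<s<4$ and small $h\ne0$. These functions are uniformly bounded, and $\mu_h=\phi_h^{(q)}$ is a measure of constant sign. Testing against a fixed nonnegative cutoff function equal to $1$ on $[1,3]$ bounds $|\mu_h|([1,3])$ independently of $h$. On $(1,3)$ we have
\[
\phi_h(s)=\frac1{(q-1)!}\int_{(1,3)}(s-v)_+^{q-1}\,d\mu_h(v)+\pi_h(s),
\]
where $\pi_h$ is a polynomial of degree less than $q$. The integral is bounded in $C^{q-2}$, uniformly in $h$. Hence the $\pi_h$ are uniformly bounded on $(1,3)$, and so are their derivatives. Therefore $h^i\sigma^{(i)}(e+2h)=\phi_h^{(i)}(2)$ is bounded for $i\le j$.

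Adding finitely many points to $E_j$ preserves both conclusions, so the sets may be taken nested.
\end{proof}

Suppose that $\sigma$ satisfies the conclusion of Proposition~\ref{prop:reg}. A \emph{test map of type $(m,q)$} is a map
\[
f:\ I_1\times\dots\times I_m\times\R^m\times\R^m\to\R^{2m+1},
\]
in the variables $v=(x,y,s)$, where the $I_i$ are components of $\R\setminus E_1$. Its first $m$ components are $\sigma'(x_i)-y_i$, and its other components are polynomials of degree at most $q$.

\begin{lemma}\label{lem:criterion}
Let $\sigma$ be continuous and satisfy the conclusion of Proposition~\ref{prop:reg}. Suppose that for each $(m,q)$, the number of pairwise disjoint islands of a test map of type $(m,q)$ is bounded. Then $\sigma$ is tame.
\end{lemma}

\begin{proof}
Put $\tau=\sigma'$ on $\R\setminus E_1$ and $\tau=0$ on $E_1$. For a polynomial $P$ in $2m$ variables, let
\[
Z_P=\{x\in\R^m:\ P(x,\tau(x_1),\dots,\tau(x_m))=0\}.
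\]

\emph{Step 1: the number of components of $Z_P$ is bounded in terms of $m$ and $\deg P$.}
The space $\R^m$ is a finite union of products of points of $E_1$ and components of $\R\setminus E_1$. Fixing coordinates does not raise the degree. So it suffices to treat $Z=Z_P\cap(I_1\times\dots\times I_m)$.

If $Z$ has at least $M$ components, repeated splitting partitions it into $M$ nonempty sets that are open and closed in $Z$. Choose a compact box $\prod_i[a_i,b_i]\subset\prod_iI_i$ that meets all of them, and consider the test map with components
\[
\sigma'(x_i)-y_i,\qquad (x_i-a_i)(b_i-x_i)-s_i^2,\qquad P(x,y).
\]
Its zero set is compact and projects onto the part of $Z$ in the box. The preimages of the $M$ sets are disjoint islands. The type is $(m,\max\{2,\deg P\})$, so $M$ is bounded.

\emph{Step 2: $\tau$ is tame.}
Let $\mathcal W$ consist of the coordinate projections of the sets $Z_P$. It contains the graph of $\tau$. It contains the semialgebraic sets, because these are projections of algebraic sets. Extra variables and sums of squares show that it is closed under intersections, products and linear bijections. If $A$ is a projection of $Z_P$ and $X$ is an affine subspace, then $A\cap X$ is a projection of $Z_{P^2+\operatorname{dist}(\cdot,X)^2}$. Thus Step~1 gives (W1).

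For (W2), fix $j$ and put $p(t)=\prod_{e\in E_{j+1}}(t-e)^{j+2}$. The function $p\tau$ is $C^j$ off $E_{j+1}$ and vanishes on $E_{j+1}$. By~\eqref{eq:growth} and the Leibniz rule, $(p\tau)^{(i)}(t)=O(|t-e|^{j+1-i})$ near each $e\in E_{j+1}$, for $i\le j$. Hence $p\tau\in C^j(\R)$. The function
\[
\chi(t,y,z)=\Big[(zp(t)-1)^2+\big(p(t)y-p(t)\tau(t)\big)^2\Big]\prod_{e\in E_{j+1}}\Big[(t-e)^2+(y-\tau(e))^2\Big]
\]
is nonnegative and $C^j$, and it vanishes for some $z$ exactly when $y=\tau(t)$. Therefore $Z_P$ is the projection of the zero set of the $C^j$ function
\[
P(x,y)^2+\sum_{i=1}^m\chi(x_i,y_i,z_i)
\]
on $\R^{3m}$. The dimension $3m$ does not depend on $j$. The function is a polynomial in the coordinates and the $\tau(x_i)$, so its graph is in $\mathcal W$. This proves (W2), and Theorem~\ref{thm:KM} shows that $\tau$ is tame.

\emph{Step 3: $\sigma$ is tame.}
On each of the finitely many components of $\R\setminus E_2$, the function $\tau$ is $C^1$ and $\sigma$ is an antiderivative of it. Theorem~\ref{thm:Sp} completes the proof.
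\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\sigma$ is tame, then $F$ is a definable function of the input and the weights jointly. The sets $\Sup(F)$ form a definable family, which gives (b). Clearly (b) implies (c) and (d).

Assume (c) or (d). In either case Proposition~\ref{prop:reg} applies. If some $\sigma^{(j)}$ vanishes identically off $E_j$, then $\sigma$ is piecewise polynomial with finitely many pieces, and so it is tame. Otherwise Lemma~\ref{lem:limit}(2) applies in every degree. Let $f$ be a test map of type $(m,q)$ with $M$ disjoint islands, and let $G_1,G_2$ be given by Lemma~\ref{lem:link}.

The function $G_1$ is the sum of $2\sum_{i\le m}\lambda_i\sigma'(x_i)$ and a polynomial of degree at most $q+2$ in $5m+1$ variables. By Lemma~\ref{lem:limit}, it is a limit whose width depends only on $(m,q)$. Under (c), Lemma~\ref{lem:link}(1) and the rescaling principle bound $M$ in terms of $(m,q)$.

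The function $G_2$ is a polynomial of degree at most $2q+2$ in the $3m$ coordinates and the $m$ functions $\sigma'(x_i)$. Each of these is a limit of width $2$. So $G_2$ is a limit of widths $(8m,n_2)$, where $n_2$ depends only on $(m,q)$. Under (d), Lemma~\ref{lem:link}(2) and the rescaling principle bound $M$ in terms of $(m,q)$.

In both cases Lemma~\ref{lem:criterion} gives (a).
\end{proof}

The next construction uses lacunary series, which are known to rule out general B\'ezout bounds in o-minimal structures; compare~\cite{GKP}.

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Choose integers $2\le q_1<q_2<\cdots$ with $q_{j+1}\ge2\omega(N_j)$, where $N_j=1+2^{q_j}(q_j+1)$. Let $T_q$ be the Chebyshev polynomial of degree $q$. Choose $\varepsilon_j>0$ decreasing so fast that $\varepsilon_j>\sum_{i>j}\varepsilon_i$ and that $t+\sum_j\varepsilon_jT_{q_j}(t)$ is entire and increasing on $[-1,1]$. Let $\sigma$ equal this function on $[-1,1]$, and extend it continuously by constants. Restricted analytic functions are tame~\cite{vdD86}, so $\sigma$ is tame.

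Let $P_j$ be the partial sum of degree $q_j$. Then $\sigma-P_j$ alternates strictly in sign at the $q_{j+1}+1$ extremal points of $T_{q_{j+1}}$ in $[-1,1]$. In particular, $\sigma$ is not a polynomial on $(-1,1)$. By Lemma~\ref{lem:limit}(2), $\sigma-P_j$ is a limit of width $N_j$. A close enough approximant has the same alternation, so its superlevel set has at least $q_{j+1}/2\ge\omega(N_j)$ components.
\end{proof}

For Theorem~\ref{thm:sharp}, we combine a Morse-theoretic argument in the manner of Milnor~\cite{Mi} with the backpropagation equations. Number the neurons $1,\dots,N$ layer by layer. Then~\eqref{eq:net} becomes
\[
s=Ax+Wh+b,\qquad h_i=\sigma(s_i),\qquad F=c_0+c^\top h,
\]
with $W$ strictly lower triangular and $c$ padded by zeros. We regard $s$ as an affine function of independent unknowns $(x,h)$.

\begin{lemma}\label{lem:morse}
Let $\sigma$ be tame and $C^\infty$, and let $V=\R^d$. For every network $F$ there are $R,\eta>0$ and $a\in\R^d$ such that the square system
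\begin{equation}\label{eq:system}
\begin{gathered}
h_i=\sigma(s_i),\qquad g_i=\sigma'(s_i),\qquad p_i=g_i\,(c+W^\top p)_i\qquad(i\le N),\\
z_j=x_j^2,\qquad \Big(R+\eta-\sum_lz_l\Big)(A^\top p)_j-2(c_0+\eta+c^\top h)\,x_j=a_j\qquad(j\le d)
\end{gathered}
\end{equation}
in the unknowns $(x,h,g,p,z)$ has at least $\Betti(\Sup(F))$ nondegenerate solutions.
\end{lemma}

\begin{proof}
The homology of $\Sup(F)$ is finite-dimensional. So for large $R$ it is a quotient of the homology of $K=\Sup(F)\cap\{|x|^2\le R\}$. The set $K$ is compact and triangulable, hence a retract of a neighborhood~\cite[Theorem~A.7]{Ha}. For small $\eta>0$, that neighborhood contains
\[
U=\{x:\ F(x)+\eta>0,\ |x|^2<R+\eta\}.
\]
The function $\Phi=(F+\eta)(R+\eta-|x|^2)$ vanishes on $\partial U$ and is at least $\eta^2$ on $K$. By Sard's theorem, there is $a$ such that $\Phi_a=\Phi-a\cdot x$ is a Morse function and $|a\cdot x|<\eta^2/4$ on $\overline U$. Choose a regular value $\theta\in(\eta^2/4,3\eta^2/4)$ of $\Phi_a$. Then $U'=\{x\in U:\Phi_a(x)\ge\theta\}$ is a compact manifold with boundary that contains $K$ and retracts onto it. By the Morse inequalities,
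\[
\Betti(\Sup(F))\le\Betti(K)\le\Betti(U')\le\#\{x:\nabla\Phi_a(x)=0\}.
\]

The first $3N+d$ equations of~\eqref{eq:system} determine $h_1,\dots,h_N$, then $g$, then $p_N,\dots,p_1$, then $z$, as smooth functions of $x$. Their Jacobian in these unknowns is triangular with nonzero diagonal. The chain rule gives $\nabla F=A^\top p$, so after this substitution the last $d$ equations read $\nabla\Phi_a=0$. Each critical point of $\Phi_a$ therefore gives a nondegenerate solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} and of~\eqref{eq:explicit}]
A network is constant along the kernel of $W^{(1)}$. Passing to the quotient does not change the homotopy type of $\Sup(F)$, and the upper bounds are trivial for constant $F$. So in proving them we may assume $1\le d\le N$. Then~\eqref{eq:system} consists of at most $5N$ equations $f_\nu=0$.

\emph{Part (i).} The first inequality is immediate. For the second, the unknowns and the functions $\sigma(s_i),\sigma'(s_i)$ are limits of total width at most $13N$. Each $f_\nu^2$ is a polynomial of degree at most $4$ in at most four affine combinations of them. By Lemma~\ref{lem:limit}(2), any constant minus $\sum_\nu f_\nu^2$ is a limit of widths $\big(13N,\ 5N\cdot2^4\binom84\big)$. Nondegenerate solutions are islands, so Lemmas~\ref{lem:morse} and~\ref{lem:link}(2) give the claim.

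\emph{Upper bound in (ii).} Use~\eqref{eq:zeta}, and put $u_i=\kappa s_i+\gamma$. If $r=0$, replace the equations for $h_i$ and $g_i$ by
\[
(h_i-\alpha)(1+e^{-u_i})=\beta,\qquad \beta g_i=\kappa(h_i-\alpha)(\alpha+\beta-h_i).
\]
If $r=1$, then $\sigma(t)=\alpha_0+\alpha t+(\beta/\kappa)\log(1+e^u)$ for some $\alpha_0$, and we replace them by
\[
e^{\kappa(h_i-\alpha_0-\alpha s_i)/\beta}=1+e^{u_i},\qquad (g_i-\alpha)(1+e^{-u_i})=\beta .
\]
The solutions are unchanged. The Jacobian in $(h,g,p,z)$ of the first $3N+d$ equations is still triangular with nonzero diagonal, so the solutions remain nondegenerate.

Every equation is now a sum of at most three terms $\ell\,\ell'e^{\ell''}$, where $\ell,\ell',\ell''$ are affine, possibly constant, functions of the unknowns. Replace $\ell$ by $(e^{\varepsilon\ell}-1)/\varepsilon$, and likewise $\ell'$. The result is a system~\eqref{eq:few} with at most $5N\cdot3\cdot4=60N$ exponentials. As $\varepsilon\to0$ it converges to the original system in $C^1$ on compact sets, so any finite set of nondegenerate solutions persists. Lemma~\ref{lem:morse} gives $\mathfrak B_\sigma(N)\le\mathfrak X(60N)$.

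\emph{Lower bound in (ii).} By~\eqref{eq:zeta}, $\sigma^{(r+1)}(t)=\beta\kappa\,e^u/(1+e^u)^2$. Since $r+1\le2$, Lemma~\ref{lem:limit}(1) shows that
\[
\lambda\,e^{T}\frac{e^{u-T}}{(1+e^{u-T})^2}
\]
is a limit of width $4$ in the variables $(u,\lambda)$, for each $T$. Letting $T\to\infty$, so is $\lambda e^u$. The function $\lambda^2$ is also a limit of width $4$.

Let $f=0$ be a system~\eqref{eq:few} with $\mathfrak X(t)\ge1$ nondegenerate solutions. Its Jacobian has rank at most $t$, so $m\le t$. The function
\[
G_1(x,\lambda)=2\sum_{j=1}^t\Big(\sum_{i=1}^mC_{ij}\lambda_i\Big)e^{w_j\cdot x}-\sum_{i=1}^m\lambda_i^2-\eta
\]
is a limit of width $4t+4m\le8t$. Lemma~\ref{lem:link}(1) gives $\mathfrak B^1_\sigma(8t)\ge\mathfrak X(t)-1$.

\emph{The estimate~\eqref{eq:explicit}.} Consider $n$ equations on $\R^n$, of degrees at most $\beta_i\ge1$ in a Pfaffian chain of length $R'$ and degree $2$. By Khovanskii's theorem (\cite{Kh}; see~\cite[Theorem~2.10]{LL}), they have at most
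\[
2^{R'(R'-1)/2}\,\beta_1\cdots\beta_n\Big(\sum_i(\beta_i-1)+2\min\{n,R'\}+1\Big)^{R'}
\]
nondegenerate solutions. Apply this to~\eqref{eq:system}, with $n\le5N$, $\beta_i=2$, and the chain formed by $\sigma^{(r)}(s_i),\dots,\sigma(s_i)$ for $i\le N$.
\end{proof}

The last proof needs a descending chain condition. Statements of this kind go back to~\cite{To}; we give a short proof of the version we use.

\begin{lemma}\label{lem:chain}
Fix an o-minimal structure and a definable open set $\Omega\subset\R^n$. Let $A_1\supset A_2\supset\cdots$ be definable sets, each the zero set of a real-analytic function on $\Omega$. Then the sequence is eventually constant.
\end{lemma}

\begin{proof}
We use induction on $e=\dim A_1$, the empty case being trivial. Let $H_e^{BM}$ denote Borel--Moore homology with $\mathbb Z_2$ coefficients. The spaces $H_e^{BM}(A_j)$ are finite-dimensional by triangulation. The maps $H_e^{BM}(A_{j+1})\to H_e^{BM}(A_j)$ are injective, because $\dim(A_j\setminus A_{j+1})\le e$. So they are isomorphisms for all $j$ beyond some $j_0$. If $\dim A_{j_0}<e$, the induction hypothesis applies.

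Otherwise, by Borel and Haefliger~\cite{BH}, $A_{j_0}$ carries a class in $H_e^{BM}$ that is locally nonzero at every regular point of dimension $e$. For $j\ge j_0$ this class comes from $A_j$, so it vanishes on $A_{j_0}\setminus A_j$. Hence $A_j$ contains the closure $Y$ in $\Omega$ of these regular points. The set $Y$ consists of the points where $A_{j_0}$ has local dimension $e$, so it is definable and $\dim(A_{j_0}\setminus Y)<e$. Now apply the induction hypothesis to the sets $A_j\setminus Y$, $j\ge j_0$, in $\Omega\setminus Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
Let $\sigma$ be tame, and let $\theta$ collect the weights of all the vector fields. The set $A_k$ of pairs $(z,\theta)$ with $z\in\locus k\rho$ is the zero set of the sum of the squares of the $(\rho+1)$-minors of the bracket matrix. This function is definable, which gives (b). If $\sigma$ is analytic, the function is also analytic in $(z,\theta)$. Lemma~\ref{lem:chain} then shows that $A_1\supset A_2\supset\cdots$ stabilizes for each $\rho\le d$, which proves the last assertion. Clearly (b) implies (c).

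Assume (c). Polynomials are tame, so suppose that $\sigma$ is not a polynomial. We verify the hypothesis of Lemma~\ref{lem:criterion}, with all $E_j$ empty. Let $f$ be a test map of type $(n,q)$ with $M$ disjoint islands, and take $Q_1,\dots,Q_M$ as in the proof of Lemma~\ref{lem:link}. For small generic $a$, the function $|f(v)|^2-a\cdot v$ has a nondegenerate local minimum in the interior of each $Q_j$.

The gradient of this function is a polynomial of bounded degree in $v$, $\sigma'(x_i)$ and $\sigma''(x_i)$. Replace $\sigma'(x_i)$ and $\sigma''(x_i)$ by new variables $u_i$ and $u_i'$, and append the components $u_i-\sigma'(x_i)$ and $u_i'-\sigma''(x_i)$. This gives a vector field on $\R^{5n}$ with at least $M$ nondegenerate zeros. By Lemma~\ref{lem:limit}, its components are limits whose width depends only on $(n,q)$.

Take disjoint small balls around these zeros. A close enough network approximant has no zero on their boundaries and, by invariance of the Brouwer degree, has a zero inside each ball. Its equilibrium set has at least $M$ components. So (c) bounds $M$ in terms of $(n,q)$, and Lemma~\ref{lem:criterion} gives (a).
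\end{proof}

\end{document}
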